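# Bounds on Neighborhood Sizes at All Radii in the Sum-Rank Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a set in the sum-rank metric can have much smaller neighborhoods than a ball of the same size. For $\ell$ square blocks of equal size over $\mathbb F_q$, we prove that $|S|\ge|\mathcal B_s|$ implies $|S+\mathcal B_t|\ge q^{-C\ell}|\mathcal B_{s+t}|$ with an absolute constant $C$. The loss depends neither on the block size nor on the radii, and it is optimal up to the value of $C$. For one $\mu\times\mu$ block, $t=1$ and fixed $q$, the loss factor tends to $1$ as $s$ and $\mu-s$ grow. The proofs combine an isoperimetric inequality for matrices of every shape with a product theorem for coordinate-additive metrics that satisfy a Gaussian growth condition.

## 1 Introduction

The sum-rank metric measures a tuple of $\ell$ matrices over $\mathbb F_q$ by the sum of their ranks. Like the Hamming and Lee metrics it is coordinate-additive, and it is used in network coding, distributed storage and code-based cryptography. Packing and covering arguments in this metric require estimates for spheres and balls. Closed forms were given in [2, 3] and sharpened by Beeloo-Sauerbier Couvée, Jerkovits and Bariffi [1]. For $\mu\times\mu$ blocks, they show that the ball $\mathcal B_t$ has $q^{t(2\mu-t/\ell)}$ elements, up to a factor $q^{O(\ell)}$.

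These estimates describe how the neighborhood of a single point grows. We ask whether they also bound, with the same precision, the growth of the neighborhood $S+\mathcal B_t$ of every set $S$. If $S$ is a code, this neighborhood consists of the words that can be received after an error of weight at most $t$.

In the binary Hamming metric, Harper's theorem [4] says that balls have the smallest neighborhoods. Larger alphabets are treated in [5] and constant-weight words in [6]. For a fixed alphabet and $\ell\to\infty$, asymptotic isoperimetric questions reduce to an optimization over the alphabet [7], but this does not show how the answer depends on the block size. For matrices, the eigenvalue bound [8] and Plünnecke's inequality [9] apply, and both fall far short of the growth of balls. The closest specific results that we know concern shadows of families of subspaces [10, 11] and the edge expansion of pseudorandom sets of subspaces or matrices [12, 13].

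We answer the question affirmatively for square blocks: for all $q,\mu,\ell,s,t$,
$$|S|\ge|\mathcal B_s|\quad\Longrightarrow\quad |S+\mathcal B_t|\ge q^{-C\ell}\,|\mathcal B_{s+t}|. \tag{1}$$
An inequality for $t=1$ that loses a constant factor would not suffice, since iterating it loses a factor exponential in $t$. We therefore prove a one-block inequality, for matrices of every shape, whose constant is asymptotically exact for square matrices. We then pass to $\ell$ blocks with a bounded loss per block.

Section 2 fixes the notation. Section 3 contains the passage from one coordinate to many, for any coordinate-additive metric with a suitable growth condition. Section 4 verifies this condition for matrices. Section 5 compares the results with balls and with earlier bounds, and Section 6 concludes.

## 2 Preliminaries

Throughout, $q$ is a prime power and $\log$ has base $q$. Constants in $O(\cdot)$ are absolute unless stated otherwise. We write $x_+=\max\{x,0\}$.

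### 2.1 Coordinate-Additive Metrics

An **alphabet** is a finite abelian group $\mathcal A$ with a weight $\mathcal A\to\mathbb N$ that is symmetric, subadditive and zero only at $0$. Summing the weights of the coordinates gives a metric $\operatorname{dist}$ on $\mathcal A^\ell$. Its sphere and ball of radius $t$ around $0$ are $\mathcal S_t$ and $\mathcal B_t$.

For a nonempty set $S\subseteq\mathcal A^\ell$, the **neighborhood**, **measure** and **redundancy** are
$$S_t:=S+\mathcal B_t,\qquad \nu(S):=|S|/|\mathcal A|^\ell,\qquad D(S):=-\log\nu(S).$$
The **sum-rank metric** is the case $\mathcal A=\mathbb F_q^{m\times\eta}$ with the rank as weight. Put $\mu=\min\{m,\eta\}$. After transposing, we may assume $\eta=\mu$.

### 2.2 Sizes of Spheres

Let $\gamma_q=\prod_{i\ge1}(1-q^{-i})^{-1}<4$. For $0\le t\le\mu\ell$, the lower bound of [2] and the convolution bound of [1] give
$$\gamma_q^{-\ell}\,q^{t(m+\eta-t/\ell)-\ell/4}\le|\mathcal S_t|\le\gamma_q^{\ell}\Big(1+\sqrt{\pi/\ln q}\Big)^{\ell-1}q^{t(m+\eta-t/\ell)}.$$
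Summing over the radii and using $\sum_{n\ge0}q^{-n^2/\ell}\le2\ell$, we obtain for square blocks
$$D(\mathcal B_t)=(\mu\ell-t)^2/\ell+O(\ell),\qquad 0\le t\le\mu\ell. \tag{2}$$

### 2.3 Random Rank-One Steps

Averages and norms of functions on a finite set refer to the uniform measure. A **density** is a nonnegative function of mean $1$. For a function $f$ on $\mathbb F_q^{m\times\eta}$ and matrices $U\in\mathbb F_q^{m\times t}$, $V\in\mathbb F_q^{\eta\times t}$, let
$$P_Uf(x):=\mathbb E_V f(x+UV^\top),\qquad Q_Vf(x):=\mathbb E_U f(x+UV^\top).$$
These operators average over subgroups, and they commute. For a single column $u$, the operator $P_u$ averages over the **$u$-coset** $\{x+uv^\top:v\in\mathbb F_q^\eta\}$.

Put $T:=\mathbb E_uP_u$, so that $T^t=\mathbb E_UP_U=\mathbb E_VQ_V$. The additive character indexed by a matrix $M$ is an eigenfunction of $T$ with eigenvalue $q^{-\operatorname{rk}M}$. In particular, $T^tf\to\mathbb Ef$.

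## 3 Bounds on Neighborhoods in Coordinate-Additive Metrics

This section shows that a growth law of the form (2) passes from an alphabet to its powers.

**Definition 1.** Let $c\ge0$. An alphabet is **$c$-Gaussian** if
$$D(R_t)\le\big(\sqrt{D(R)}-t\big)^2+c$$
for every nonempty $R\subseteq\mathcal A$ and every integer $0\le t\le\sqrt{D(R)}$.

### 3.1 Radius One

We begin with a rough bound, based on Han's entropy inequality [14].

**Lemma 1.** If $\mathcal A$ is $c$-Gaussian and $S\subseteq\mathcal A^\ell$ is nonempty, then
$$D(S)-D(S_1)\ge2\sqrt{D(S)/\ell}-c-3.$$

*Proof.* Every nonempty $R\subseteq\mathcal A$ satisfies $|R_1|/|R|\ge q^{2\sqrt{D(R)+1}-c-3}$. This follows from Definition 1 if $D(R)\ge1$, and is trivial otherwise.

Let $X$ be uniform on $S$. The chain rule gives $\sum_iH(X_i\mid (X_j)_{j\ne i})\le H(X)$. Hence, for some $i$, the section $R$ of $S$ through $X$ in direction $i$ satisfies $\mathbb E D(R)\ge D(S)/\ell$. Enlarging each section separately shows that $|S_1|/|S|\ge\mathbb E\big[|R_1|/|R|\big]$. The function $x\mapsto q^{2\sqrt{x+1}}$ is convex on $[0,\infty)$ because $\ln q>1/2$, so Jensen's inequality finishes the proof. ∎

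### 3.2 Arbitrary Radius

Iterating Lemma 1 loses a constant at every step. To avoid this, we bound an exponential moment of the distance by induction on $\ell$, as in Talagrand's method [15]. The induction also carries an upper limit on the distance.

**Proposition 2.** Let $\mathcal A$ be $c$-Gaussian and let $1\le h\le k$ be real. Put
$$\theta=\frac hk,\qquad \Gamma=h(k-h)+c+7,\qquad r_\ell(\Delta)=\frac{1-\theta}{2k}(\Delta+\ell k^2)+4\ell .$$
If $S\subseteq\mathcal A^\ell$ and $D(S)\le\Delta$, then
$$\mathbb E_x\Big[q^{-2h\operatorname{dist}(x,S)};\ \operatorname{dist}(x,S)\le r_\ell(\Delta)\Big]\ge q^{-\theta\Delta-\ell\Gamma}. \tag{3}$$

*Proof.* The case $\ell=0$ is trivial. For $\ell\ge1$ and $a\in\mathcal A$, let $S^a=\{x:(a,x)\in S\}$. For $n\in\theta^{-1}\mathbb Z$ let
$$R^n=\{a:\ S^a\neq\emptyset,\ D(S^a)\le\Delta-n\}.$$
We consider only indices with $R^n\ne\emptyset$, and put $y_n=\sqrt{D(R^n)}$ and $w_n=q^{n-y_n^2}$. If $n$ is the largest index with $a\in R^n$, then $\nu(S^a)\le q^{n+1/\theta-\Delta}$. Since $\nu(S)\ge q^{-\Delta}$, it follows that $\sum_nw_n\ge q^{-1/\theta}$.

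Call $n$ *good* if $y_n\le(n+k^2)/(2k)+3$. If $n$ is not good and $z=n+6k-k^2$, then $y_n>k+z/(2k)$. For $z\ge-2k^2$ this gives $n-y_n^2\le-6k-z^2/(4k^2)$. For $z<-2k^2$ we have $n-y_n^2\le n\le-6k-|z|/2$. In both cases $w_n\le q^{1-6k-|z|/(2k)}$. The indices are at least $1$ apart, so these terms sum to at most $8kq^{1-6k}\le q^{-k}/2$. As $1/\theta\le k$, we obtain
$$\sum_{n\text{ good}}w_n\ge\tfrac12q^{-1/\theta}. \tag{4}$$

Let $j_n$ be $(1-\theta)y_n$, rounded up if $y_n\ge k$ and down otherwise. Then $0\le j_n\le y_n$, because $h\ge1$. For good $n$ we also have
$$j_n+r_{\ell-1}(\Delta-n)\le r_\ell(\Delta).$$
If $a'$ lies within distance $j_n$ of $a\in R^n$, then $\operatorname{dist}((a',x),S)\le j_n+\operatorname{dist}(x,S^a)$. By induction, the left side of (3) is therefore at least $q^{-\theta\Delta-(\ell-1)\Gamma}\Phi$, where
$$\Phi=\mathbb E_{a'}\max\big\{q^{\theta n-2hj_n}:\ n\text{ good},\ a'\in(R^n)_{j_n}\big\}$$
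and an empty maximum is $0$. It remains to prove $\Phi\ge q^{-\Gamma}$.

Write $y=y_n$ and $j=j_n$. The direction of rounding gives $(y-j-h)^2\le\theta^2(y-k)^2+1$. Hence
$$2hj+(y-j)^2=(y-j-h)^2+2hy-h^2\le\theta y^2+h(k-h)+1-\theta(1-\theta)(y-k)^2.$$
Moreover, $(1-\theta)(y-k)^2\ge e_j:=(|j-(k-h)|-1)_+^2$. Definition 1 now yields
$$w_n^\theta\le q^{h(k-h)+c+1-\theta e_j}\cdot q^{\theta n-2hj}\,\nu\big((R^n)_j\big).$$

Fix $j$ and sum over the good $n$ with $j_n=j$. The numbers $\theta n$ are distinct integers, so the terms $q^{\theta n-2hj}\nu((R^n)_j)$ sum to at most $2\Phi$. Using $\sum w_n\le(\sum w_n^\theta)^{1/\theta}$, we get
$$\sum_{n\text{ good},\ j_n=j}w_n\le q^{-e_j}\big(2q^{h(k-h)+c+1}\Phi\big)^{1/\theta}.$$
Finally, $\sum_jq^{-e_j}<8$. Together with (4), this gives $\Phi\ge q^{-h(k-h)-c-2}/32\ge q^{-\Gamma}$. ∎

Lemma 1 converts this weighted estimate into a bound for a single radius.

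**Theorem 3.** For every $c\ge0$ there is a constant $c'$, depending only on $c$, with the following property. Let $\mathcal A$ be $c$-Gaussian, let $d$ be real, and let $0\le t\le d$ be an integer. If $S\subseteq\mathcal A^\ell$ and $D(S)\le d^2/\ell$, then
$$D(S_t)\le(d-t)^2/\ell+c'\ell.$$

*Proof.* In this proof, implied constants may depend on $c$. Put $k=d/\ell$, $a=(d-t)/\ell$ and $b=c+6$. If $a<b$, increase $d$ until $a=b$, which changes the claimed bound by at most $b^2\ell$. We may thus assume $a\ge b$. We may also assume $D(S_t)\ge\ell a^2$.

By Lemma 1, for all $s<t$,
$$\lambda_s:=D(S_s)-D(S_{s+1})\ge2a-b\ge a.$$
If $t<4\ell$, then $D(S_t)\le\ell k^2-t(2a-b)=\ell a^2+t^2/\ell+bt$, as required.

Otherwise put $h=a+4\le k$, so that $r_\ell(\ell k^2)=t$. Lemma 1 gives $\lambda_s\ge2h+1$ whenever $D(S_s)\ge\ell(a+b)^2$. At most $\ell(2ab+b^2)/a\le3b\ell$ indices $s<t$ fail this condition, and each of them has $\lambda_s\ge2h+1-(b+9)$. Consequently
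$$\nu(S_s)\le q^{-(2h+1)(t-s)+O(\ell)}\,\nu(S_t)\qquad(0\le s\le t).$$
Proposition 2 with $\Delta=\ell k^2$ now gives
$$q^{-\ell(2hk-h^2+c+7)}\le\sum_{s\le t}q^{-2hs}\nu(S_s)\le q^{-2ht+O(\ell)}\,\nu(S_t).$$
Since $t=\ell(k-a)$, we conclude that $D(S_t)\le\ell(2ha-h^2)+O(\ell)\le\ell a^2+O(\ell)$. ∎

## 4 Bounds on Neighborhoods in the Sum-Rank Metric

We now show that $\mathbb F_q^{m\times\eta}$ is $c$-Gaussian with an absolute constant $c$. Fix a nonempty $S\subseteq\mathbb F_q^{m\times\eta}$ and put
$$D=D(S),\qquad \lambda=\log(|S_1|/|S|),\qquad f=q^D\mathbf 1_S,\qquad f_t=T^tf.$$
Let $X$ be uniform on $S$. Let $(u,v),(u_0,v_0),(u_1,v_1),\dots$ be uniform on $\mathbb F_q^m\times\mathbb F_q^\eta$, with all these variables independent. The walk
$$Z_0=X,\qquad Z_{t+1}=Z_t+u_tv_t^\top$$
has density $f_t$ at time $t$. The extra pair $(u,v)$ defines a test step $W=X+uv^\top$.

For a density $g$, define (with $0/0=0$)
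$$A_g(x,u)=\frac{g(x)}{P_ug(x)},\qquad B_g(w,u)=\frac{P_ug(w)}{Tg(w)}.$$
Write $A=A_f(X,u)$ and $B=B_f(W,u)$. Then $AB=f(X)/Tf(W)$. Since $W$ has density $Tf$, whose support is $S_1$, we have
$$\mathbb E[AB]=q^\lambda. \tag{5}$$

The proof has three steps.

1. Each step of the walk reduces both ratios by a factor $q$. This is the counterpart, for arbitrary sets, of the log-concavity ratio $q^2$ of the sphere sizes observed in [1].
2. The walk reaches a point where its density is at most $2$ soon after either ratio is used up.
3. Stopping at that time and telescoping $\log f_t(Z_t)$ bounds $D$ in terms of $\lambda$.

### 4.1 Decay of the Two Ratios

Entropy increments of a random walk decrease with time [16]. The next lemma quantifies the decrease by pairwise independence, as in the leftover hash lemma [17].

**Lemma 4.** Let $U,V$ be uniform matrices with $t$ columns, independent of each other and of $X,u,v$. There are positive functions $\xi_1,\dots,\xi_6$ of these variables, each with $\mathbb E\xi_i\le1$, such that
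$$\frac{f_t(X+UV^\top)}{f_{t+1}(W+UV^\top)}=(1+q^{-t}A)(1+q^{-t}B)\,\xi_1\cdots\xi_6 .$$

*Proof.* The left side equals $A_{f_t}(X+UV^\top,u)\,B_{f_t}(W+UV^\top,u)$. With $\alpha$ uniform in $\mathbb F_q^t$, put
$$F(x)=\mathbb E_\alpha f\big(x+u(V\alpha)^\top\big),\qquad G(w,u)=\mathbb E_\alpha P_{u+U\alpha}f(w).$$
Let $\xi_1,\xi_2,\xi_3$ be the ratios of each term to the next in the list
$$A_{f_t}(X+UV^\top,u),\qquad A_{Q_Vf}(X,u),\qquad \frac{F(X)}{P_uf(X)},\qquad 1+q^{-t}A.$$
Define $\xi_4,\xi_5,\xi_6$ in the same way from the list
$$B_{f_t}(W+UV^\top,u),\qquad B_{P_Uf}(W,u),\qquad \frac{G(W,u)}{Tf(W)},\qquad 1+q^{-t}B.$$
All terms are positive, because every average involved contains $f(X)$.

Given $u$ and $V$, the point $X+UV^\top$ has density $Q_Vf$, and $A_{Q_Vf}(\cdot,u)$ takes the same value there as at $X$. Hence
$$\mathbb E\xi_1\le\mathbb E_{z,u,V}\big[P_uQ_Vf(z)\,A_{f_t}(z,u)\big]=\mathbb E_{z,u}\big[P_uf_t(z)\,A_{f_t}(z,u)\big]=1.$$
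Likewise, given $u$ and $U$, the point $W+UV^\top$ has density $P_uP_Uf$, so
$$\mathbb E\xi_4\le\mathbb E_{z,u,U}\big[P_UTf(z)\,B_{f_t}(z,u)\big]=1.$$

For fixed $u,V$, the ratio $\xi_2$ is invariant under $X\mapsto X+u(V\alpha)^\top$. We may therefore replace the density $f$ of $X$ by $F$, which gives
$$\mathbb E\xi_2\le\mathbb E\big[P_uf\cdot A_{Q_Vf}\big]=\mathbb E\big[Q_VP_uf\cdot A_{Q_Vf}\big]=1.$$
For fixed $U$, the ratio $\xi_5$, as a function of $(W,u)$, is invariant under $u\mapsto u+U\alpha$, since $P_{u+U\alpha}P_U=P_uP_U$. Replacing the density $P_uf(w)$ of $(W,u)$ by $G(w,u)$ gives
$$\mathbb E\xi_5\le\mathbb E\big[Tf\cdot B_{P_Uf}\big]=\mathbb E\big[P_UTf\cdot B_{P_Uf}\big]=1.$$

Finally, $V\alpha$ and $U\alpha$ are uniform for $\alpha\ne0$. Thus $\mathbb E_VF\le q^{-t}f+P_uf$ and $\mathbb E_UG\le q^{-t}P_uf+Tf$, which proves $\mathbb E\xi_3\le1$ and $\mathbb E\xi_6\le1$. ∎

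### 4.2 Small Ratios Force Mixing

A **kernel** is a function $\kappa(x,u,v)\ge0$ with $\mathbb E\kappa\le1$. It describes mass moving from $x$ to $x+uv^\top$. Its **source** and **target** are
$$g(x)=\mathbb E_{u,v}\,\kappa(x,u,v),\qquad g'(x)=\mathbb E_{u,v}\,\kappa(x-uv^\top,u,v).$$
We call $\kappa$ **$M$-bounded** if $\kappa(x,u,v)\le Mh(x)$ for some density $h$.

**Lemma 5.** An $M$-bounded kernel satisfies $\|T^tg'-T^{t+1}g\|_1\le(2Mq^{-t})^{1/2}$ for all $t\ge0$. If moreover $g'=g$, then $\|T^tg-\mathbb Eg\|_1\le5(Mq^{-t})^{1/2}$.

*Proof.* The function $\psi_x=\kappa(x,\cdot,\cdot)-g(x)$ has mean zero, and $\|\psi_x\|_2^2\le Mh(x)g(x)$. Let $U,V$ be uniform with $t+1$ columns, and let $e$ be the last unit vector. For any function $\varphi$ with $|\varphi|\le1$,
$$\mathbb E\big[\varphi\,(T^tg'-T^{t+1}g)\big]=\mathbb E_{x,U,V}\big[\varphi(x+UV^\top)\,\psi_x(Ue,Ve)\big].$$

If $\alpha,\beta\in\mathbb F_q^{t+1}$ and $\beta^\top\alpha=1$, there is an invertible $L$ with $Le=\alpha$ and $L^{-\top}e=\beta$. The substitution $(U,V)\mapsto(UL,VL^{-\top})$ preserves both the distribution and the product $UV^\top$. We may thus replace $\psi_x(Ue,Ve)$ by the average of $\psi_x(U\alpha,V\beta)$ over all such pairs.

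The terms for $(\alpha,\beta)$ and $(\alpha',\beta')$ are independent unless $\alpha,\alpha'$ are proportional or $\beta,\beta'$ are proportional. This happens for a fraction at most $2(q-1)/(q^{t+1}-1)\le2q^{-t}$ of the choices. The average therefore has second moment at most $2q^{-t}Mh(x)g(x)$. The Cauchy–Schwarz inequality gives the first claim. Summing it over $t,t+1,\dots$ gives the second. ∎

Define the stopping time $\tau=\min\{t\ge0:f_t(Z_t)\le2\}$.

**Lemma 6.** For all integers $j$ and $s\ge0$,
$$\Pr\big(\min\{A,B\}\le q^j,\ \tau>j+s\big)=O(2^{-s/8}).$$

*Proof.* Since $\mathbb E[1/A]\le1$ and $\mathbb E[1/B]\le1$, the probability is at most $2q^j$. We may therefore assume $j\ge-s/4$ and $s\ge2$. Put $t=j+\lceil s/2\rceil\ge s/4$.

For an event $\mathcal E$ determined by $(X,u,v)$, let $g$ and $g'$ be the densities of $X$ and $W$ restricted to $\mathcal E$. Both have mean $\Pr(\mathcal E)$. We exhibit two events that satisfy
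$$\|T^{t+1}g-\Pr(\mathcal E)\|_1=O(q^{-s/8}). \tag{6}$$
In both cases we use a kernel of the form
$$\kappa(x,u,v)=\frac{\phi_u(x)\,\phi_u(x+uv^\top)}{P_u\phi_u(x)},$$
whose source and target both equal $\mathbb E_u\phi_u$.

The first event is $\{A\le q^j\}$. Take $\phi_u(x)=f(x)\mathbf 1[A_f(x,u)\le q^j]$. Since $f$ is constant on $S$, the function $\phi_u$ equals either $f$ or $0$ on each $u$-coset. Hence $\kappa\le q^jf(x)$, and Lemma 5 gives (6).

The second event is that $B\le q^j$ and that at least a fraction $q^{-s/4}$ of the points $w$ in the $u$-coset of $W$ satisfy $B_f(w,u)\le q^j$. Given $u$ and this coset, $W$ is uniform on it. The event therefore differs from $\{B\le q^j\}$ by probability at most $q^{-s/4}$.

Let $\phi_u(w)$ be $P_uf(w)$ times the indicator of this second event. Then $\mathbb E_u\phi_u=g'$ and $\kappa\le q^{j+s/4}Tf(x)$, so
$$\|T^tg'-\Pr(\mathcal E)\|_1\le5q^{-s/8}.$$
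The kernel $f(x)\mathbf 1_{\mathcal E}(x,u,v)$ is $1$-bounded, with source $g$ and target $g'$. Thus $\|T^tg'-T^{t+1}g\|_1\le\sqrt2\,q^{-s/8}$, and (6) follows.

On either event, (6) allows us to replace $Z_{t+1}$ by a uniform point at a cost of $O(q^{-s/8})$. We finish with the expander walk argument of [18]. The sets $H_i=\{f_i>2\}$ have measure at most $1/2$. If $\Pi$ is the projection onto constants, then $2T-\Pi$ has $L^2$ operator norm at most $1$. Hence
$$\|\mathbf 1_{H_i}T\mathbf 1_{H_{i+1}}\|\le\tfrac14+\tfrac12=\tfrac34 .$$
A walk that is uniform at time $t+1$ therefore lies in $H_i$ for all $t+1\le i\le j+s$ with probability at most $(3/4)^{\lfloor s/2\rfloor-1}=O(2^{-s/8})$. ∎

### 4.3 Lower Bounds via the Stopped Walk

For $x>0$, define
$$\Psi(x):=\min_{0<y\le\mu}\Big(y+\frac xy-1\Big)=\begin{cases}2\sqrt x-1&\text{if }x\le\mu^2,\\ \mu+x/\mu-1&\text{if }x\ge\mu^2.\end{cases}$$

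**Theorem 7.** There is an absolute constant $C_0>0$ such that every nonempty $S\subseteq\mathbb F_q^{m\times\eta}$ with $D(S)>C_0$ satisfies
$$|S_1|\ge q^{\Psi(D(S)-C_0)}\,|S|.$$

*Proof.* Let $\Pr'$ and $\mathbb E'$ denote conditioning on the event that $v_0,\dots,v_{\mu-1}$ are linearly independent. For $t<\mu$, this increases the expectation of a nonnegative function of $X,u,v$ and the first $t+1$ steps by a factor at most
$$c_t=\prod_{i=0}^t(1-q^{i-\mu})^{-1}<4.$$
Note that $\sum_{t<\mu}\log c_t\le-\sum_{n\ge1}n\log(1-q^{-n})=O(1)$.

Put $\sigma=\min\{\tau,\mu\}$. Let $y\in[0,\mu]$ and $\omega^2$ be its mean and variance under $\Pr'$, and let $p_t=\Pr'(\sigma>t)$. Denote by $A_t,B_t$ the values of $A,B$ with $(u_t,v_t)$ in place of $(u,v)$.

Apply Lemma 4 to step $t$, with $U,V$ formed from the earlier steps. Put $\xi_{t,7}=q^{-\lambda}A_tB_t$, which has mean $1$ by (5). Telescoping from $D=\log f_0(Z_0)$ gives
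$$D=\log f_\sigma(Z_\sigma)+\sum_{t<\sigma}(\lambda-2t)+\sum_{t<\sigma}\sum_{i=1}^7\log\xi_{t,i}+\sum_{t<\sigma}\log\Big[\Big(1+\frac{q^t}{A_t}\Big)\Big(1+\frac{q^t}{B_t}\Big)\Big]. \tag{7}$$
We estimate the expectation $\mathbb E'$ of each of the four terms.

*First term.* We have $f_\sigma(Z_\sigma)\le2+f_\mu(Z_\mu)$, and $Z_\mu$ is uniform under $\Pr'$. By Jensen's inequality the expectation is at most $\log3$.

*Second term.* The sum equals $\sigma(\lambda+1-\sigma)$. Its expectation is $y(\lambda+1-y)-\omega^2$.

*Third term.* Jensen's inequality gives $\mathbb E'[\log\xi_{t,i};\sigma>t]\le p_t\log(c_t/p_t)$. We use $p\ln(1/p)\le1-p$ for $t<y$, and $p\ln(1/p)\le2p^{3/4}$ for $t>y$. Chebyshev's inequality then yields
$$p_t\ln(1/p_t)\le2\min\{1,\omega/|t-y|\}^{3/2}\qquad(t\ne y).$$
Summing over $t$ bounds the expectation of the third term by $O(1+\omega)$.

*Fourth term.* The event $\{\sigma>t\}$ depends only on $X$ and the steps before step $t$. Given these, $(u_t,v_t)$ has density at most $2$ under $\Pr'$. At the cost of a factor $2$, we may thus replace $A_t,B_t$ by $A,B$. Put $J=\lceil\log\min\{A,B\}\rceil$ and $N=(\sigma-J)_+$. The expectation is then at most
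$$4\,\mathbb E'\sum_{t<\sigma}\log(1+q^{t+1-J})\le4\,\mathbb E'N^2+O(1).$$

To bound $N$, let $Y=(\sigma-J-|J-y|/5)_+$. By Lemma 6, for integers $s\ge0$,
$${\Pr}'(Y>s)\le4\sum_{j\in\mathbb Z}\Pr\big(J\le j,\ \tau>j+s+\lfloor|j-y|/5\rfloor\big)=O(2^{-s/8}).$$
Hence $\mathbb E'Y^2=O(1)$. If $N>0$, then $N\le Y+(N+|\sigma-y|)/5$. In all cases, therefore,
$$N^2\le\tfrac{25}8Y^2+\tfrac18(\sigma-y)^2.$$
The fourth term has expectation at most $\omega^2/2+O(1)$.

Inserting the four estimates into (7), we find
$$D\le y(\lambda+1-y)-\omega^2/2+O(1+\omega)\le y(\lambda+1-y)+C_0$$
for an absolute constant $C_0>0$. If $D>C_0$, then $y>0$ and $\lambda\ge y+(D-C_0)/y-1\ge\Psi(D-C_0)$. ∎

The error in Theorem 7 appears only inside the argument of $\Psi$, so it does not accumulate under iteration.

**Theorem 8.** There is an absolute constant $C_1$ such that the following holds for all $q,m,\eta,\ell$. Let $d$ be real and let $0\le t\le d$ be an integer. If $S\subseteq(\mathbb F_q^{m\times\eta})^\ell$ and $D(S)\le d^2/\ell$, then
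$$D(S_t)\le(d-t)^2/\ell+C_1\ell.$$

*Proof.* Let $R\subseteq\mathbb F_q^{m\times\eta}$ be nonempty, and put $x_t=D(R_t)-C_0$. This sequence is nonincreasing. Since $\Psi(x)\ge2\sqrt x-1$, Theorem 7 gives $x_{t+1}\le(\sqrt{x_t}-1)^2$ whenever $x_t\ge1$. For each $t$, therefore, either $x_t<1$ or $\sqrt{x_t}\le\sqrt{D(R)}-t$. The alphabet is thus $(C_0+1)$-Gaussian, and Theorem 3 applies. ∎

In particular, let a linear code have redundancy $D$, and let $t\le\sqrt{D\ell}$. Then errors of sum-rank weight at most $t$ produce at least $q^{2t\sqrt{D/\ell}-t^2/\ell-C_1\ell}$ distinct syndromes.

## 5 Comparison of Bounds

We first compare arbitrary sets with balls, and obtain (1).

**Corollary 9.** There is an absolute constant $C$ such that, for square blocks and all integers $s,t\ge0$, every set with $|S|\ge|\mathcal B_s|$ satisfies $|S_t|\ge q^{-C\ell}|\mathcal B_{s+t}|$.

*Proof.* We may assume $s+t\le\mu\ell$. Put $e=\mu\ell-s$. By (2), there is $d\ge e$ with $d^2=e^2+O(\ell^2)$ and $D(S)\le d^2/\ell$. Then $(d-t)^2\le(e-t)^2+O(\ell^2)$. Theorem 8 and (2) give $D(S_t)\le D(\mathcal B_{s+t})+O(\ell)$. ∎

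A loss of this form is necessary, for every block size.

**Example 1.** Let $q\ge9$, let $\ell$ be even, and take $t=\ell/2$ and $s=\mu\ell-t$. The kernel of a uniform square matrix has expected size less than $2$. Markov's inequality therefore gives $\nu(\mathcal B_s)\le(2/\sqrt q)^\ell$.

Let $R$ consist of the matrices whose first entry lies in a fixed set of $\lceil2\sqrt q\rceil$ field elements, and put $S=R^\ell$. Then $|S|\ge|\mathcal B_s|$. Every word of $S_t$ has at least $\ell/2$ blocks in $R$, while $\mathcal B_{s+t}$ is the whole space. Hence
$$|S_t|/|\mathcal B_{s+t}|\le2^\ell(3/\sqrt q)^{\ell/2}=(144/q)^{\ell/4}.$$
Letting $q\to\infty$ shows that Corollary 9 fails for every $C<1/4$.

For one square block and radius one, the constant is asymptotically exact.

**Corollary 10.** Let $\ell=1$, $m=\eta=\mu$ and $0\le s<\mu$. Every set with $|S|\ge|\mathcal B_s|$ satisfies
$$|S_1|\ge(1-q^{-s-1})\,q^{-O(1/(\mu-s))}\,|\mathcal B_{s+1}|.$$

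*Proof.* Passing to a subset, assume $|S|=|\mathcal B_s|$. Put $k=\mu-s$. By (2) and Theorem 7, $|S_1|/|S|\ge q^{2k-1-O(1/k)}$, and this is trivial when $k$ is bounded. The formula for the number of matrices of given rank yields
$$\frac{|\mathcal B_{s+1}|}{|\mathcal B_s|}\le1+\frac{|\mathcal S_{s+1}|}{|\mathcal S_s|}=1+\frac{(q^k-1)^2}{q(1-q^{-s-1})}\le\frac{q^{2k-1}}{1-q^{-s-1}}.$$
Combining the two estimates proves the claim. ∎

For rectangular blocks, our bounds are nearly attained by sets other than balls.

**Example 2.** Let $S$ consist of the matrices that vanish on a fixed $b\times k$ submatrix. Then $D(S)=bk$ and
$$\frac{|S_1|}{|S|}=1+\frac{(q^b-1)(q^k-1)}{q-1}\le\frac q{q-1}\,q^{b+k-1}.$$
The choices $b=k\le\mu$ and $k=\mu\le b\le m$ attain the two branches of Theorem 7 up to a factor $\frac q{q-1}q^{O(1/k)}$. By contrast, for $m=2\mu$ the ball $\mathcal B_{\mu-1}$ has redundancy $\mu+O(1)$ and grows by the factor $q^{\mu+O(1)}$, far more than $q^{2\sqrt\mu}$.

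For $\ell$ blocks, fix a $\mu\times\mu$ submatrix of each block and require the resulting tuple to lie in a ball. By (2), these sets attain Theorem 8 up to $O(\ell)$.

Finally, we compare with the classical bounds. For one block and $D(S)=k^2$, the eigenvalue bound [8] applied to $T$ never gives a growth factor above $q^2$. Plünnecke's inequality [9] gives $q^{k^2/\mu}$, while Theorem 7 gives $q^{2k-1-O(1/k)}$.

For $\ell$ blocks, Plünnecke's inequality reads $D(S_t)\le(1-t/(\mu\ell))D(S)$. Take square blocks, a set of rate $3/4$, and $t=\mu\ell/4$. Plünnecke's inequality guarantees rate $13/16$ for $S_t$. Theorem 8 guarantees rate $15/16-O(\mu^{-2})$, uniformly in $q$ and $\ell$, which matches the ball up to the error term.

## 6 Conclusions

For square blocks, the closed form for sum-rank sphere sizes bounds the growth of every set at every radius. The loss $q^{O(\ell)}$ has the same order as the gap between the closed-form sphere bounds, and it cannot be avoided. The one-block inequality behind this result holds for every matrix shape.

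We did not optimize the absolute constants, so the bounds are informative mainly for large blocks. We have not determined the exact extremal sets. For rectangular blocks with $D(S)>\mu^2\ell$, Theorem 8 remains valid, but we obtain a nearly sharp bound only for $\ell=t=1$.
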